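# On the Slowest Possible Divergence of Linear Distributed Continuous-time Filters under Modeling Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the worst-case error of the best linear filter in a sensor network grows when the modeling errors allow an unstable plant. The errors are constant and bounded, and they enter through known channels from which the nominal plant is controllable. Measurements may arrive with latency, and the filter may depend on the horizon $t$. Apart from a boundary case involving the imaginary axis, exactly five behaviors occur. The minimax mean square error stays bounded, grows as an odd power of $t$, grows as $e^{c\sqrt t}$, or grows exponentially at one of two rates. We find the leading constant of the power law and the constants in all three exponents. They are given by the abscissa, the half-plane capacity and a Green potential of the set of possible eigenvalues. The same rates hold for nonlinear filters if the plant may be a superposition of an unknown number of admissible components. In the power-law case without latency, a consensus filter with scalar messages attains the optimal order at a fixed gain and approaches the optimal constant as the gain grows.

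---

Networks of sensors are used to track vehicles and other processes whose states do not stay bounded. In continuous time, Olfati-Saber [2] added a consensus term to the Kalman–Bucy filter for this purpose. Battilotti et al. [3] gave a version that approaches the centralized optimum as the consensus gain increases. Both designs assume an exact model.

For a single sensor, Nishimura [4], Fitzgerald [5], and Toda and Patel [6] studied the effects of an inexact model. Lyu, Li, Shi and Shi [1] carried this analysis to the filter of [3], with errors bounded in the Frobenius norm. When errors in the state or measurement matrices enter the error dynamics, their bounds require a Hurwitz plant. They set the other case aside because the nominal filter then diverges. Yet every ball around the constant-velocity model of their own example contains unstable plants. It is therefore important to know how much of the divergence a better filter can remove, and what the network contributes.

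Existing results do not settle this. Robust Kalman filters give steady-state guarantees under stability hypotheses, or finite-horizon upper bounds [7, 8]. Exact insensitivity to model errors is known to impose severe structural conditions [9, 10], but these do not quantify the loss when they fail. Online methods learn to predict the outputs of non-explosive systems [11, 12], or of unstable systems whose outputs are kept bounded [13]. Learning to estimate the state is provably harder [14].

This paper finds the minimax growth rate for linear filters, under the two assumptions stated in Sections 1 and 2. The contributions are as follows.

1. For each linear functional of the state and each pattern of latencies, we identify which of five growth laws holds, with matching upper and lower bounds (**Theorem 1**). For the Frobenius-bounded errors of [1], three of the laws occur (**Corollary 1**).
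2. If the plant may be a superposition of an unknown number of admissible components, no nonlinear or adaptive filter does better (**Proposition 1**).
3. In the power-law case without latency, we give a consensus filter whose guaranteed error exceeds the minimax error by an explicit factor $1+O(1/\gamma)$, where $\gamma$ is the consensus parameter (**Theorem 2**).

Several ingredients are classical. Unstable poles and zeros constrain filters through Poisson integrals [15]. Rejecting finitely many known unstable modes $\lambda_l$ costs a noise gain of $2\sum\operatorname{Re}\lambda_l$ [16]. Rational interpolation and the discretization of potentials are standard [17, 18]. Logarithmic capacity governs a different problem, the prediction of deterministic stationary sequences [19], and polynomials that are small on a spectral region are used in [12]. To our knowledge, the rates in Theorem 1 are new.

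Section 1 states the problem, and Section 2 introduces the performance indices. Section 3 contains the main results and their proofs. Section 4 gives examples, and Section 5 concludes.

*Notations:* $\mathbb H$ is the open right half-plane and $\mathrm i$ is the imaginary unit. $\mathcal H^2$ is the Hardy space of $\mathbb H$, with $\|X\|^2=\frac1{2\pi}\int|X(\mathrm i\xi)|^2d\xi$. The degree of a rational vector is its order of growth at infinity. We write $f\sim g$ if $f/g\to1$. We write $f\lesssim g$ if $f$ is at most $g$ times a constant that does not depend on the horizon, the filter or the actual model. For a Blaschke product with zeros $\lambda_l\in\mathbb H$, we always put
$$B(s)=\prod_l\frac{s-\lambda_l}{s+\bar\lambda_l},\qquad H=2\sum_l\operatorname{Re}\lambda_l .$$

## 1 Problem Statement

A plant with state in $\mathbb R^n$ is measured by $N$ sensors:
$$dx=Ax\,dt+d\omega,\qquad dy_j=C_jx\,dt+d\nu_j,\quad j=1,\dots,N. \tag{1}$$
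The Wiener processes $\omega$ and $\nu_j$ have covariances $Q\ge0$ and $R_j>0$. The initial state is centered Gaussian with a fixed covariance $X_0>0$. All of these are independent.

Nominal parameters carry the subscript $u$, with $Q_u\ge0$ and $R_{j,u}>0$. A model is *admissible* if
$$\begin{gathered}A=A_u+G_0\Delta,\qquad C_j=C_{j,u}+G_j\Delta,\qquad \Delta\in\mathcal D,\\ \|Q-Q_u\|_F\le\delta_0,\qquad \|R_j-R_{j,u}\|_F\le\delta_j .\end{gathered}\tag{2}$$
Here $\mathcal D\subset\mathbb R^{q\times n}$ is compact and convex, with $0$ in its interior. The known matrices $G_j$ specify which equations are uncertain. Let $C$, $C_u$ and $G_c$ stack $C_j$, $C_{j,u}$ and $G_j$ over $j\ge1$. Put $\bar R_j=R_{j,u}+\delta_jI$, so that $R_j\le\bar R_j$.

The *unstructured errors* of [1] are a special case. There $\Delta$ stacks $A-A_u$ and the deviations $C_j-C_{j,u}$, the matrices $G_j$ select these blocks, and $\mathcal D$ is a product of Frobenius balls. A *calibrated* sensor has no deviation block, so $G_j=0$.

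**Assumption 1.** The pair $(A_u,G_0)$ is controllable, and some admissible $A$ has an eigenvalue in $\mathbb H$.

Controllability is automatic for unstructured errors.

Fix a node and a real vector $\ell\ne0$. At time $t$ the node knows $y_j$ up to time $t-\tau_j$, where $\tau_j\in[0,\infty)$ is the latency from sensor $j$. A *linear estimate* of $\ell^Tx(t)$ has the form
$$\hat z=\sum_j\int_0^th_j(t-r)\,dy_j(r), \tag{3}$$
where the row vector $h_j$ is deterministic, square integrable, and zero on $[0,\tau_j)$. Its Laplace transform is $F_j$, and $F=[F_1,\dots,F_N]$. This covers linear distributed filters of any order, time-varying or not. An added constant cannot reduce the error, because all signals are centered.

The problems are the following.

1. Find the growth in $t$ of the smallest worst-case error of (3).
2. Determine whether a consensus filter with a finite gain can attain it.

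## 2 Performance Indices

### 2.1 Minimax Estimation Error

The main index is
$$\mathcal E(t)=\inf_{h}\ \sup_{\text{admissible models}}\ \mathbb E\,|\ell^Tx(t)-\hat z|^2 .$$

It also describes nonlinear filters when the order of the plant is uncertain. A *composite plant* consists of finitely many independent admissible plants $x^l$ and weights $w_l\ge0$ that sum to one. Its state is $x=\sum_l\sqrt{w_l}\,x^l$. Its measurements are $dy_j=\sum_l\sqrt{w_l}\,C_j^lx^l\,dt+d\nu_j$, with admissible $R_j$. If all components have the same parameters, this is (1) again. The next result follows the usual argument for least favorable models [20].

**Proposition 1.** *The minimax error of all measurable estimates over all composite plants equals $\mathcal E(t)$.*

*Proof.* The mean square error of a linear estimate on a composite plant is the weighted average of its mean square errors on the components. This gives the upper bound.

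Let $c<\mathcal E(t)$. For each admissible model, the kernels with error at most $c$ form a weakly compact convex set. These sets have empty intersection, so finitely many of them already do. By the separation theorem, some weighted average of the corresponding errors is at least $c$ for every kernel.

This average is the error on a composite plant, whose $R_j$ are the averaged covariances. That plant is Gaussian, so its best estimate has the form (3). Hence every estimate has error at least $c$ on it. $\square$

### 2.2 Spectral Indices

Let $\Lambda$ be the set of all eigenvalues of admissible matrices $A$ that lie in $\overline{\mathbb H}$. Put $\alpha=\max_{\lambda\in\Lambda}\operatorname{Re}\lambda$.

For a compact set $K\subset\overline{\mathbb H}$, start a planar Brownian motion at $z\in\mathbb H$. Stop it at the first positive time it meets $K$ or the imaginary axis. Let $U_K(z)$ be the expected real part of the stopping point. Reflection across the axis gives
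$$U_K(z)=\kappa(K)\operatorname{Re}(1/z)+O(|z|^{-2}),\qquad z\to\infty . \tag{4}$$
The number $\kappa(K)$ is the *half-plane capacity* of $K$ [21]. We write $\kappa=\kappa(\Lambda)$. Under Assumption 1, both $\kappa$ and $U_\Lambda$ are positive (Lemma 1).

### 2.3 Structural Indices

A *solution* is a pair of real rational row vectors $Y$ and $W=[W_1,\dots,W_N]$ such that
$$[\,Y\ \ W\,]\,P(s)=[\,\ell^T\ \ 0\,],\qquad P(s)=\begin{bmatrix}sI-A_u&-G_0\\ C_u&G_c\end{bmatrix}. \tag{5}$$
This is the equation of an unknown-input observer [10], except that $W$ may be unstable or improper. Multiplying on the right by $[I;\Delta]$ shows that every admissible model satisfies
$$Y(sI-A)+WC=\ell^T. \tag{6}$$
When a solution exists, we define four indices.

- **Unavoidable poles.** The real polynomials $f$ for which $f[\ell^T\ 0]$ is a polynomial combination of the rows of $P$ form an ideal. Let $f_*$ generate it, and let $Z$ be the set of zeros of $f_*$. Some solution has common denominator $f_*$, and every solution has a pole at each point of $Z$.
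- **Latency.** Let $\tau\ge0$ be the least number such that some solution has $W_j=0$ whenever $\tau_j>\tau$.
- **Degree.** If $\tau=0$, let $k$ be the least degree of $W$ among the solutions that use only sensors with $\tau_j=0$.
- **Noise level.** Such solutions of degree $k$ have leading coefficients $a_j^T=\lim_{s\to\infty}s^{-k}W_j(s)$, which form an affine space. Fix the $a=(a_j)$ that minimizes $\sum_ja_j^T\bar R_ja_j$. Put $\beta_j=a_j^T\bar R_ja_j$ and $\beta=\sum_j\beta_j$.

Controllability gives $\ell^T(sI-A_u)^{-1}G_0\ne0$, so $k$ is finite. Minimality of $k$ gives $\beta>0$.

**Assumption 2.** If (5) has a solution, then $Z$ contains no point of the imaginary axis.

The lower bounds use a dual description. A *probe* is a real rational vector $p=[p_1;p_2]$ with $(sI-A_u)p_1=G_0p_2$. Put
$$\phi=\ell^Tp_1,\qquad \psi_j=C_{j,u}p_1+G_jp_2 .$$
Every solution satisfies $\phi=\sum_jW_j\psi_j$.

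**Proposition 2.** *Suppose Assumption 1 holds.*

1. *If no solution uses only the sensors in a set $\mathcal J$, some polynomial probe has $\phi\neq0$ and $\psi_j=0$ for $j\in\mathcal J$.*
2. *If $z\in Z$, there is a polynomial probe for which every $\psi_j$ vanishes at $z$ to a higher order than $\phi$.*
3. *If $\tau=0$, some probe has $\phi\sim\beta s^k$ at infinity and $\psi_j(\infty)=\bar R_ja_j$ whenever $\tau_j=0$.*

*Proof.* Item 1: Delete the other sensors from $P$. Over the field $\mathbb R(s)$, the row $[\ell^T\ 0]$ is not in the remaining row space. Hence it fails to annihilate some kernel vector, and we clear that vector's denominators.

Item 2: Write the Smith form as $P=L_1\operatorname{diag}(d_1,\dots,d_r,0)L_2$, with $L_1$ and $L_2$ unimodular [22]. No solution is analytic at $z$. Hence, for some $l\le r$, the $l$th entry of $[\ell^T\ 0]L_2^{-1}$ divided by $d_l$ has a pole at $z$.

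Let $p$ be the $l$th column of $L_2^{-1}$ divided by $d_l$. Then $Pp$ is polynomial, and $\ell^Tp_1$ has a pole at $z$. By controllability, $[sI-A_u,\,-G_0]$ has a polynomial right inverse. Subtracting a polynomial vector therefore turns $p$ into a probe with the same two properties. Now clear denominators.

Item 3: Keep only the sensors with $\tau_j=0$, and let $\mathcal V$ be the rational vector space of all stacked vectors $\psi$. The differences of the parts $W$ of solutions form its annihilator $\mathcal V^\perp$.

The values at infinity of the proper elements of a rational space form a real space of the same dimension, as a column-reduced basis shows [22]. Denote this space by the subscript $\infty$. Counting dimensions gives $(\mathcal V^\perp)_\infty=(\mathcal V_\infty)^\perp$.

The leading coefficients thus form the affine space $a+(\mathcal V_\infty)^\perp$. Optimality of $a$ gives $(\bar R_ja_j)_j\in\mathcal V_\infty$. For a probe with this value at infinity, $\phi=W\psi\sim\beta s^k$. $\square$

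## 3 Performance Analysis

### 3.1 Divergence Analysis

**Theorem 1.** *Consider the system (1)–(2) under Assumptions 1 and 2. As $t\to\infty$, exactly one of the following cases occurs.*

1. *If (5) has no solution, then $\log\mathcal E(t)\sim2\alpha t$.*
2. *If it has a solution and $Z$ meets $\mathbb H$, then*
$$\log\mathcal E(t)\sim 2t\max_{z\in Z\cap\mathbb H}U_\Lambda(z).$$

*In the remaining cases, (5) has a solution and $Z$ lies in the open left half-plane.*

3. *If $\tau>0$, then $\log\mathcal E(t)\sim4\sqrt{\kappa\tau t}$.*
4. *If $\tau=0$ and $k\ge0$, then*
$$\mathcal E(t)\sim\beta\,\frac{(\kappa t)^{2k+1}}{(2k+1)(k!)^2}.$$
5. *If $\tau=0$ and $k<0$, then $\mathcal E(t)$ is bounded.*

The proof occupies Sections 3.2 and 3.3.

**Corollary 1.** *Consider unstructured errors with $\alpha>0$. Let $\tau$ be the least latency such that $\ell^T$ is a combination of rows of calibrated sensors with $\tau_j\le\tau$. Let $J=\sum C_j^T\bar R_j^{-1}C_j$, summed over the calibrated sensors with $\tau_j=0$, and let $J^+$ be its pseudoinverse.*

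1. *If $\tau=0$, then $\mathcal E(t)\sim\kappa t\,\ell^TJ^+\ell$.*
2. *If $\tau>0$, then $\log\mathcal E(t)\sim4\sqrt{\kappa\tau t}$.*
3. *If no such $\tau$ exists, then $\log\mathcal E(t)\sim2\alpha t$.*

*Proof.* Equation (5) reduces to $Y=0$, $W_j=0$ for uncalibrated sensors, and $WC_u=\ell^T$. If it is solvable, it has a constant solution, so $Z$ is empty. If $\tau=0$, then $k=0$, and weighted least squares gives $\beta=\ell^TJ^+\ell$. $\square$

**Remark 1.** Late data and prompt data play different roles. The set $Z$ depends on all sensors, however late, so a remote sensor can remove exponential divergence. The indices $k$ and $\beta$ depend only on the sensors without latency. In Item 4, a neighbor with any positive latency therefore contributes nothing to the leading constant. None of the rates depends on $Q$.

### 3.2 Lower Bounds of the Estimation Error

For small $\eta>0$, let $K=\Lambda_\eta$ be the set of eigenvalues with real part at least $\eta$ that arise from some $\Delta\in(1-\eta)\mathcal D$. By Lemma 1, it suffices to prove the bounds with $K$ in place of $\Lambda$.

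Fix $t\ge1$ and a linear estimate with worst-case error $V$. Set its kernels to zero beyond $t$. The measurement noise alone gives
$$\sum_j\int h_jR_jh_j^T\,dr\le V\quad\text{for all admissible }R_j. \tag{7}$$
Hence $|F_j(s)|\lesssim\sqrt{tV}\,e^{-\tau_j\operatorname{Re}s}$ on $\overline{\mathbb H}$.

Let $Av=\lambda v$ for an admissible model. The row that multiplies $x(0)$ in the error maps $v$ to $e^{\lambda t}(\ell^T-F(\lambda)C)v$. Since $X_0>0$,
$$|(\ell^T-F(\lambda)C)v|\lesssim\sqrt V\,e^{-t\operatorname{Re}\lambda}|v|. \tag{8}$$

**Proposition 3.** *Fix a polynomial probe, and put $E=\phi-\sum_jF_j\psi_j$. For an integer $D$ that depends only on the probe,*
$$|E(\lambda)|\lesssim\sqrt V\,e^{-t\operatorname{Re}\lambda},\qquad\lambda\in K, \tag{9}$$
$$|E(s)|\lesssim(1+\sqrt{tV})\,|s+1|^De^{-tU_K(s)},\qquad s\in\mathbb H. \tag{10}$$

*Proof.* Let $Av=\lambda v$, with $|v|=1$ and $\Delta\in(1-\eta)\mathcal D$. Choose a coordinate vector $e$ with $|e^Tv|\ge n^{-1/2}$. Write $p_i(s)=\sum_lp_{i,l}s^l$, and define the real matrices $L_i=\sum_lp_{i,l}e^TA^l$ for $i=1,2$. Then $L_iv=(e^Tv)p_i(\lambda)$.

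For a small $\epsilon>0$ that does not depend on $\lambda$, the matrix
$$\Delta'=(\Delta+\epsilon L_2)(I+\epsilon L_1)^{-1}$$
belongs to $\mathcal D$. Let $(A',C')$ be its model, and put $v'=(I+\epsilon L_1)v$. The probe equation gives $A'v'=\lambda v'$, and
$$(\ell^T-F(\lambda)C')v'-(\ell^T-F(\lambda)C)v=\epsilon\,(e^Tv)E(\lambda).$$
Applying (8) to both models proves (9).

Now divide $E$ by a large multiple of $(1+\sqrt{tV})(s+1)^D$. The quotient $\tilde E$ is bounded by one on $\mathbb H$ and by $e^{-t\operatorname{Re}\lambda}$ on $K$. Unless $E=0$, the function $-t^{-1}\log|\tilde E|$ is nonnegative and superharmonic, and it is at least $\operatorname{Re}\lambda$ on $K$. It therefore dominates $U_K$ (Appendix A), which is (10). $\square$

*Proof of the lower bounds in Theorem 1.*

**Item 1.** Proposition 2 gives a probe with $E=\phi\ne0$. By Lemma 1, for small $\eta$ the set $K$ contains a point $\lambda$ with $\phi(\lambda)\neq0$ and with $\operatorname{Re}\lambda$ as close to $\alpha$ as desired. Then (9) gives $V\gtrsim e^{2t\operatorname{Re}\lambda}$.

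**Item 2.** For $z\in Z\cap\mathbb H$, use the second probe of Proposition 2. The first nonzero Taylor coefficient of $\phi$ at $z$ is also the corresponding coefficient of $E$, whatever the filter. Since $U_K$ is lower semicontinuous, it exceeds $U_K(z)-\epsilon$ on a small circle around $z$. Cauchy's estimate and (10) give
$$1+\sqrt{tV}\gtrsim e^{t(U_K(z)-\epsilon)} .$$

**Preparation for Items 3 and 4.** Fix $\epsilon\in(0,1)$ and $s_0\ge0$. Choose $\varrho<1$ so close to one that
$$\frac{1-\varrho}{1+\varrho}>\frac{1-\epsilon/2}{2}\log\frac1\varrho .$$
For $b>0$ and an integer $M$, put
$$B(s)=\Big(\frac{s-b}{s+b}\Big)^M,\qquad\Gamma=\{s:|s-b|=\varrho|s+b|\}.$$
We will choose them so that $H=2bM$ is at most $(1-\epsilon)\kappa(K)t$ and is asymptotic to this value.

The circle $\Gamma$ is $b$ times a fixed circle in $\mathbb H$. On it, $|B|=\varrho^M$ and $\operatorname{Re}(b/s)\ge(1-\varrho)/(1+\varrho)$. By (4), for all large $b$ and all $s\in\Gamma$,
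$$tU_K(s+s_0)\ge\frac{1-\epsilon/2}{1-\epsilon}\,M\log\frac1\varrho .$$
Thus (10) gives, for some $c>0$,
$$|E(s+s_0)|\lesssim(1+\sqrt{tV})\,b^De^{-cM}|B(s)|,\qquad s\in\Gamma. \tag{11}$$
This also holds for a rational probe, because its denominator is bounded away from zero on $\Gamma+s_0$ when $b$ is large.

Let $\Pi_B$ be the interpolation operator of Appendix B. Its integral formula, taken over $\Gamma$, gives
$$\|\Pi_BX\|\lesssim\sqrt b\,\max_\Gamma|X/B|. \tag{12}$$

**Item 3.** Keep $b$ fixed and large, so that $M$ is proportional to $t$. Take a polynomial probe with $\phi\ne0$ and with $\psi_j=0$ whenever $\tau_j<\tau$. Divide it by a power of $s+1$ to make every $\psi_j$ proper. Put
$$\Phi=e^{\tau s}\phi,\qquad X=e^{\tau s}\sum_jF_j\psi_j .$$
Only sensors with $\tau_j\ge\tau$ appear in $X$. Hence $X\in\mathcal H^2$ and $\|X\|\lesssim\sqrt V$.

Since $\Phi-X=e^{\tau s}E$, estimates (11) and (12) give $\|\Pi_B\Phi\|\lesssim1+\sqrt V$. Lemma 3 then yields $\log V\ge4\sqrt{H\tau}-O(\log t)$. Let $\epsilon\to0$.

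**Item 4.** Take $M=\lfloor t^{1/3}\rfloor$, so that $b$ has order $t^{2/3}$. Use the third probe of Proposition 2, with $s_0$ to the right of all its poles. Put
$$\Phi(s)=\phi(s+s_0)/\beta,\qquad X(s)=\sum_{\tau_j=0}(F_j\psi_j)(s+s_0),\qquad F_B=\Pi_B\Phi .$$
On $\Gamma$, a sensor with $\tau_j>0$ contributes $\lesssim\sqrt{tV}\,b^De^{-c'b}$ to $E(s+s_0)$, for some $c'>0$. This remains negligible after division by $|B|=\varrho^M$, because $b/M\to\infty$. Hence (11) and (12) give
$$\|\beta F_B-\Pi_BX\|=o(1+\sqrt V). \tag{13}$$

Split $X=X'+X''$, where $X'(s)=\sum_{\tau_j=0}F_j(s+s_0)\bar R_ja_j$. Consider the covariances
$$R_j^*=R_{j,u}+\delta_j\,a_ja_j^T/|a_j|^2,$$
with $R_j^*=R_{j,u}$ if $a_j=0$. They are admissible and satisfy $R_j^*a_j=\bar R_ja_j$. Thus (7) and the Cauchy–Schwarz inequality give $\|X'\|\le\sqrt{\beta V}$.

For $\tau_j=0$ we have $\psi_j(s+s_0)-\bar R_ja_j\in\mathcal H^2$. Hence $X''$ has $L^1$ norm $\lesssim\sqrt V$ on the imaginary axis. By Lemma 3, $\sup|F_B|\lesssim H^k=o(\|F_B\|)$. Consequently,
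$$|\langle\Pi_BX,F_B\rangle|=|\langle X,F_B\rangle|\le(\sqrt\beta+o(1))\sqrt V\,\|F_B\| .$$
Together with (13), this gives $V\ge(\beta-o(1))\|F_B\|^2$. Apply Lemma 3 and let $\epsilon\to0$. $\square$

**Remark 2.** Consider one fixed stable filter with a strictly proper rational transfer function $F$, such as the nominal filter of [1]. If $E=0$ for every probe, then $F$ is the part $W$ of a solution. The part $Y$ is then stable by controllability, so Item 5 applies. Otherwise, (9) applied to the truncated kernels shows that the filter's worst-case error has exponent $2\alpha$. Outside Item 5, such a filter therefore diverges at the same exponential rate as the estimate $\hat z=0$.

### 3.3 Upper Bounds of the Estimation Error

*Proof of the upper bounds in Theorem 1.* In Item 1, take $\hat z=0$ and use the uniform bound $|e^{At}|\lesssim(1+t)^{n-1}e^{\alpha t}$. The other items take three steps.

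**Step 1: Adapting a solution to the latencies.** Let $(Y^1,W^1)$ be a solution with denominator $f_*$, and put $\bar\tau=\max_j\tau_j$. In Item 2, set $(Y,W)=(Y^1,W^1)$.

In Items 3–5, let $(Y^0,W^0)$ be a solution that uses only sensors with $\tau_j\le\tau$. If $\tau=0$, let it have degree $k$ and leading coefficient $a$. Set
$$(Y,W)=(1-\theta)(Y^0,W^0)+\theta\,(Y^1,W^1),\qquad\theta(s)=\frac{e^{-\bar\tau s}f(s)}{(s+1)^{D}} .$$
Choose the real polynomial $f$ by Hermite interpolation, so that $1-\theta$ cancels the poles of $(Y^0,W^0)$ in $\overline{\mathbb H}$. The degree of $f$ is bounded independently of $D$. For large $D$, we therefore have $W-W^0=O(1/|s|)$ at infinity in every right half-plane.

The new pair satisfies (6) and has no poles in $\overline{\mathbb H}$. If $\tau_j>\tau$, then $W_j=\theta W_j^1$ contains the delay $\bar\tau$.

In all cases, fix $\sigma\in(0,1/2)$ so small that $(Y,W)$ has no pole with $-\sigma\le\operatorname{Re}s<0$.

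In Item 5, take $F=W\in\mathcal H^2$. By (6), the transfer function from $x(0)$ and $\omega$ to the error is $Y$, for every model. On $\operatorname{Re}s\ge-\sigma$ it is analytic and equals $\ell^T/(s+1)+O(|s|^{-2})$. Its impulse response thus decays exponentially, which proves Item 5.

**Step 2: The filter for a horizon $T$.** In Items 2 and 3, let $k$ now denote any nonnegative integer with $W=O(|s|^k)$. In Item 2, also replace $\tau$ by $\bar\tau+1$.

Let $K_0$ consist of the points $s+\sigma$ for which $\operatorname{Re}s\ge-\sigma/2$ and $s$ is within $\sigma/4$ of an eigenvalue of an admissible $A$. Let $K\subset\mathbb H$ be the closed $\sigma/4$-neighborhood of $K_0$. As $\sigma\to0$, the set $K$ lies in shrinking neighborhoods of $\Lambda$.

Apply Lemma 2 with $\epsilon=\sigma/4$ and with the finite set $(Z\cap\mathbb H)+\sigma$. This gives a real Blaschke product $B$ with $H\le(\kappa(K)+\sigma)T$. The function $S(s)=B(s+\sigma)$ satisfies
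$$|S(s)e^{sr}|\le e^{-3\sigma r/4},\qquad s+\sigma\in K_0,\quad0\le r\le T. \tag{14}$$
Put $\Phi(s)=(s+1-\sigma)^ke^{\tau(s-\sigma)}$ and $F_B=\Pi_B\Phi$. The filter is
$$F=\chi W,\qquad\chi(s)=\chi_0(s)\,\frac{F_B(s+\sigma)}{\Phi(s+\sigma)} . \tag{15}$$

In Items 3 and 4, take $\chi_0=1$. In Item 2, take
$$\chi_0=1-\frac{S\,f_0}{(s+1)^{\deg f_*}} .$$
Here $f_0$ is the polynomial of least degree that makes $\chi_0$ vanish at the zeros of $f_*$ in $\mathbb H$, with their multiplicities. By Lemma 2 and Cauchy's estimate for $1/S$, its coefficients are $\lesssim\max_ze^{T(U_K(z+\sigma)+\sigma)}$, where $z$ ranges over $Z\cap\mathbb H$.

On $\operatorname{Re}s\ge-\sigma$, the functions $\chi Y$ and $F$ are analytic. Lemma 3, together with the maximum principle near the canceled poles, gives $|\chi|\lesssim m$ and $|F|\lesssim mH/(H+|s|)$ there, with
$$m=\begin{cases}e^{O(\sqrt T)}\max_ze^{T(U_K(z+\sigma)+\sigma)}&\text{in Item 2},\\ H^{O(1)}e^{2\sqrt{H\tau}}&\text{in Item 3},\\ H^k&\text{in Item 4}.\end{cases}$$
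Also $e^{\tau_js}F_j\in\mathcal H^2$, so the filter respects the latencies.

**Step 3: The error.** The function $1-\chi$ vanishes at the zeros of $S$, with multiplicity, and $|S|=1$ on $\operatorname{Re}s=-\sigma$. The maximum principle gives $|1-\chi|\lesssim m|S|$. By (6),
$$\ell^T-FC=\chi Y(sI-A)+(1-\chi)\ell^T. \tag{16}$$
Lemma 4 now shows that $x(0)$ and $\omega$ contribute $\lesssim m^2\log^2H$ to the error at every $t\le T$. The measurement noise contributes at most
$$\frac1{2\pi}\sum_j\int F_j(\mathrm i\xi)\bar R_jF_j(\mathrm i\xi)^*\,d\xi\lesssim m^2H. \tag{17}$$
Items 2 and 3 follow by letting $T\to\infty$ and then $\sigma\to0$, using Lemma 1.

In Item 4, Lemma 3 gives $H^{-k}F_j(\mathrm iH\xi)\to a_j^TF_\infty(\mathrm i\xi)$ for $\xi\ne0$. By dominated convergence, the left side of (17) is asymptotic to
$$\beta\,\frac{H^{2k+1}}{(2k+1)(k!)^2}.$$
The other contribution, of order $H^{2k}\log^2H$, is negligible. Letting $\sigma\to0$ completes the proof. $\square$

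### 3.4 Effect of the Consensus Parameter

The filter (15) can be implemented by relaying measurements. Without latency, scalar exchanges between neighbors suffice. Let the graph be undirected and connected, with neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. Let $\lambda_{N-1}(\mathcal L)$ be its smallest positive eigenvalue. With $F$ and $S$ as above, node $i$ runs
$$\hat z_i=NF_i(s)\,\dot y_i+\gamma\Big(\frac1{S(s)}-1\Big)\sum_{j\in\mathcal N_i}(\hat z_j-\hat z_i) \tag{18}$$
from zero initial conditions. This is dynamic average consensus with an internal model [23]. The internal model $1/S-1$ approximately covers all admissible unstable modes at once.

**Theorem 2.** *Suppose that all latencies are zero, that Item 4 of Theorem 1 applies, and that $2\gamma\lambda_{N-1}(\mathcal L)>1$. Given $\epsilon>0$, take $\sigma$ small and then $T$ large. Then (18) is internally stable and has order $O(T)$. For every admissible model, every node $i$ and every $t\le T$,*
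$$\mathbb E|\ell^Tx(t)-\hat z_i(t)|^2\le(1+\epsilon)\,\beta^{(i)}(\gamma)\,\frac{(\kappa T)^{2k+1}}{(2k+1)(k!)^2},$$
*where*
$$\beta^{(i)}(\gamma)=\beta+N^2\sum_j\beta_j\int_0^\infty e^r\Big([e^{-\gamma\mathcal Lr}]_{ij}-\frac1N\Big)^2dr\le\beta\Big(1+\frac{N^2}{2\gamma\lambda_{N-1}(\mathcal L)-1}\Big).$$

*Proof.* Since $\bar\tau=0$, all transfer functions are rational of order $O(T)$. Let $\mu_l>1/2$ be the nonzero eigenvalues of $\gamma\mathcal L$, with orthonormal eigenvectors $o_l$. The loop preserves the network average. On the mode $o_l$, it has the transfer function
$$\frac{S}{\mu_l-(\mu_l-1)S}=\frac1{\mu_l}\sum_{p\ge1}\Big(1-\frac1{\mu_l}\Big)^{p-1}S^p. \tag{19}$$
We have $|\mu_l-1|<\mu_l$, and $|S|\le1$ on $\operatorname{Re}s\ge-\sigma$. With a minimal realization of $1/S-1$, the closed loop therefore has no poles there.

The transfer function from sensor $j$ to node $i$ is $F_j(1+SD_{ij})$, where
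$$D_{ij}=N\sum_l\frac{[o_l]_i[o_l]_j}{\mu_l-(\mu_l-1)S}$$
is bounded. This adds to (16) a term that is $\lesssim H^k|S|$. Lemma 4 again bounds the contribution of $x(0)$ and $\omega$ by a multiple of $H^{2k}\log^2H$.

For the measurement noise, substitute $s=\mathrm iH\xi$. By (20), $S(Hs)\to e^{-1/s}$. By (21) and Plancherel's theorem in the variable $1/\xi$, the functions $e^{-p/s}F_\infty(s)$, $p=0,1,\dots$, correspond to translates with disjoint supports. They are therefore orthogonal and have equal norms.

The coefficient sequences in (19) for two modes have inner product $1/(\mu_l+\mu_{l'}-1)$. By dominated convergence, the noise bound divided by $H^{2k+1}\|F_\infty\|^2$ tends to
$$\sum_j\beta_j\Big(1+N^2\sum_{l,l'}\frac{[o_l]_i[o_l]_j[o_{l'}]_i[o_{l'}]_j}{\mu_l+\mu_{l'}-1}\Big)=\beta^{(i)}(\gamma).$$
Lemma 1 gives $H/T\le\kappa+o(1)$ as $\sigma\to0$. The last inequality of the theorem follows from $|[e^{-\gamma\mathcal Lr}]_{ij}-1/N|\le e^{-\gamma\lambda_{N-1}(\mathcal L)r}$. $\square$

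**Remark 3.** The threshold for $\gamma$ does not depend on the plant, the errors or the horizon. The order and bandwidth of (18), however, grow with $T$. The network average of $\beta^{(i)}(\gamma)$ equals
$$\beta+N\sum_{j,l}\frac{\beta_j[o_l]_j^2}{2\mu_l-1},$$
which decreases as $\gamma$ increases.

## 4 Examples

**Case 1: Position and velocity.** Let
$$A=\begin{bmatrix}0&1\\ \Delta_1&\Delta_2\end{bmatrix},$$
and let $\mathcal D$ be the triangle of pairs $(\Delta_1,\Delta_2)$ for which the spectral radius is at most $\rho$. Then $\Lambda$ is a half-disc, and
$$\kappa=\rho^2,\qquad U_\Lambda(z)=\operatorname{Re}z\,\min\{1,\rho^2/|z|^2\}.$$
For one calibrated sensor with known noise covariance $R$, and for $b>0$, Theorem 1 gives the following.

| Sensor $C$ | Latency | Target | $W$ | $\mathcal E(t)$ |
|---|---|---|---|---|
| $[b,\ 1]$ | $0$ | position | $1/(s+b)$ | bounded |
| $[1,\ 0]$ | $0$ | position | $1$ | $\sim R\rho^2t$ |
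| $[1,\ 0]$ | $0$ | velocity | $s$ | $\sim R\rho^6t^3/3$ |
| $[1,\ 0]$ | $\tau>0$ | position | $1$ | $e^{(4+o(1))\rho\sqrt{\tau t}}$ |
| $[-b,\ 1]$ | any | position | $1/(s-b)$ | $e^{(2+o(1))\,t\min\{b,\,\rho^2/b\}}$ |

Suppose the last sensor has no latency, and add a position sensor with any finite latency. Then $Z$ is empty, $\tau=0$ and $k=-1$. The late data turn exponential divergence into a bounded error.

**Case 2: The vehicle of [1].** Here $A_u$ consists of two double integrators. Each position is measured by three sensors with gains $1,2,3$ and noise covariance $0.2$. Take the sensors to be exactly known and without latency, and let $\|A-A_u\|_F\le\delta$. Corollary 1 gives $\mathcal E(t)\sim\kappa t/70$ for each position. By Remark 2, the worst-case error of the nominal filter grows exponentially.

To evaluate $\kappa$, rescale the velocities by $\sqrt\delta$. As $\delta\to0$, the eigenvalues divided by $\sqrt\delta$ approach the square roots of the eigenvalues of real $2\times2$ matrices of Frobenius norm at most one. In $\mathbb H$, these square roots fill the half-disc of radius $r=2^{-1/4}$ together with the segment $(0,1]$.

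The complement of this set is mapped onto $\mathbb H$ by
$$\sqrt{(z-r^2/z)^2-(1-r^2)^2}=z-\frac3{4z}+O(|z|^{-3}).$$
The comparison argument of Lemma 1 then gives $\kappa=(3/4+o(1))\,\delta$.

## 5 Conclusions

When bounded modeling errors allow an unstable plant, the best linear filter can diverge far more slowly than a fixed nominal one. Under Assumptions 1 and 2, the zeros and latencies of the sensor network select one of five growth laws. The geometry of the possible eigenvalues then fixes the constants.

Three limits should be noted. The filters constructed for the divergent cases depend on the horizon. Unavoidable poles on the imaginary axis are not covered. Finally, the lower bounds do not apply to nonlinear filters when the order is known, and estimating the parameters can then give bounded prediction errors in special cases [24].

## Appendix A: Potential Theory

We use the following standard facts [21, 25]. The function $U_K$ is superharmonic on $\mathbb H$, harmonic off $K$, and increasing in $K$. It lies between $0$ and $\operatorname{Re}z$, and it equals $\operatorname{Re}z$ in the interior of $K$. Every nonnegative superharmonic function that is at least $\operatorname{Re}z$ on $K\cap\mathbb H$ dominates $U_K$.

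For a compact set $K\subset\mathbb H$, there is a finite measure $\mu_K$ on $K$ such that
$$U_K(z)=\int g(z,\lambda)\,d\mu_K(\lambda),\qquad g(z,\lambda)=\log\Big|\frac{z+\bar\lambda}{z-\lambda}\Big| .$$
Hence $\kappa(K)=2\int\operatorname{Re}\lambda\,d\mu_K$.

We also use Beurling's estimate. Suppose a curve joins the circles of radii $r<r'$ around $w$. Then Brownian motion from $w$ reaches the outer circle without meeting the curve with probability $O(\sqrt{r/r'})$.

**Lemma 1.** *Suppose Assumption 1 holds.*

1. *As $\eta\to0$, we have $U_{\Lambda_\eta}\to U_\Lambda$ uniformly and $\kappa(\Lambda_\eta)\to\kappa$.*
2. *Compact sets $K\subset\overline{\mathbb H}$ in the $\eta$-neighborhood of $\Lambda$ satisfy $U_K\le U_\Lambda+o(1)$ and $\kappa(K)\le\kappa+o(1)$, uniformly.*
3. *$U_\Lambda$ is positive and continuous, and $\kappa>0$. Every neighborhood of a point of $\Lambda\cap\mathbb H$ contains infinitely many points of some $\Lambda_\eta$.*

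*Proof.* By pole placement, the matrices $\Delta$ for which $A$ shares an eigenvalue with $A_u$ form a proper algebraic set. Choose $\Delta_1\in\mathcal D/2$ outside this set.

Let $\eta\le1/2$. Follow an eigenvalue continuously along the segments from $\Delta\in(1-\eta)\mathcal D$ to $0$ and then to $\Delta_1$. This gives a curve of eigenvalues whose diameter has a fixed positive lower bound. By uniform continuity of the spectrum, every $w$ within $\eta$ of $\Lambda$ is within $r$ of such a curve, where $\eta\le r=r(\eta)\to0$. This proves the last claim of Item 3.

If $\operatorname{Re}w\ge2\sqrt r$, the part of the curve within $\sqrt r$ of $w$ lies in $\Lambda_\eta$. Beurling's estimate then gives
$$U_{\Lambda_\eta}(w)\ge\operatorname{Re}w-o(1).$$
If $\operatorname{Re}w<2\sqrt r$, this inequality is trivial.

Now stop Brownian motion from $z$ on $K$ or on the axis. Superharmonicity of $U_{\Lambda_\eta}$ gives
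$$U_K(z)\le U_{\Lambda_\eta}(z)+o(1)\,\mathbb P_z(\text{the stopping point lies in }K\cap\mathbb H).$$
The probability is at most one and is $O(1/|z|)$. Since $U_{\Lambda_\eta}\le U_\Lambda$, Items 1 and 2 follow.

It also follows that $U_\Lambda(w)=\operatorname{Re}w$ on $\Lambda\cap\mathbb H$. With lower semicontinuity and the bound $U_\Lambda(z)\le\operatorname{Re}z$, this gives continuity. The minimum principle gives $U_\Lambda>0$. Hence $\mu_{\Lambda_\eta}\ne0$ for small $\eta$, and $\kappa\ge\kappa(\Lambda_\eta)>0$. $\square$

**Lemma 2.** *Let $K\subset\mathbb H$ be compact, let $K_0$ be a nonempty compact subset of its interior, and let $Z'\subset\mathbb H$ be finite. Suppose $K$ and $Z'$ are symmetric under conjugation, and fix $\epsilon>0$. For all large $T$, there is a real Blaschke product with $O(T)$ zeros, all in $K$, such that*

1. *$T\lesssim H\le(\kappa(K)+\epsilon)T$;*
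2. *$|B(s)|\le e^{-T(\operatorname{Re}s-\epsilon)}$ on $K_0$;*
3. *$|B|\ge e^{-T(U_K(z)+\epsilon)}$ on a fixed neighborhood of each $z\in Z'$.*

*Proof.* The measure $\mu_K$ is symmetric. It has no atoms, since its potential is finite. Let $\mu^L$ be its restriction to the points at distance at least $1/L$ from $Z'$.

The continuous functions $\int\min(g,L)\,d\mu^L$ increase to $\operatorname{Re}s$ on $K_0$. By Dini's theorem, we can fix $L$ such that $\mu^L\neq0$ and this function exceeds $\operatorname{Re}s-\epsilon/2$ on $K_0$.

Choose symmetric finite families of zeros in the support of $\mu^L$ whose counting measures, divided by $T$, converge weakly to $\mu^L$. Item 1 follows at once. Since $-\log|B(s)|=\sum_lg(s,\lambda_l)$, Item 2 follows from the uniform convergence of the truncated potentials on $K_0$.

Near $z\in Z'$, the function $-T^{-1}\log|B|$ converges uniformly to the potential of $\mu^L$. This potential is continuous there and is at most $U_K(z)$ at $z$, which gives Item 3. $\square$

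## Appendix B: Supporting Lemmas

For $X$ analytic on $\mathbb H$, define the rational function
$$(\Pi_BX)(s)=\frac{B(s)}{2\pi\mathrm i}\oint\frac{X(\zeta)\,d\zeta}{B(\zeta)(s-\zeta)} .$$
The contour lies in $\mathbb H$ and encloses the zeros of $B$ but not $s$. Thus $\Pi_BX$ is $B$ times the sum of the principal parts of $X/B$, and it interpolates $X$ at the zeros of $B$. On $\mathcal H^2$, the operator $\Pi_B$ is the orthogonal projection onto $(B\mathcal H^2)^\perp$ [17].

Let $\rho_B=\max_l|\lambda_l|$. The logarithm of the $l$th factor of $B$ is $-\int_{-\bar\lambda_l}^{\lambda_l}(s-w)^{-1}dw$. Therefore
$$\log B(s)=-H/s+O(H\rho_B/|s|^2),\qquad|s|\ge2\rho_B. \tag{20}$$

**Lemma 3.** *Let $\Phi(s)=\phi(s)e^{\tau s}$, where $\phi\ne0$ is a fixed rational function without poles in $\overline{\mathbb H}$. Put $F_B=\Pi_B\Phi$, and let $H\to\infty$.*

1. *Suppose $\tau=0$, $\phi\sim s^k$ with $k\ge0$, and $\rho_B=o(H)$. Then $|F_B(s)|\lesssim H^{k+1}/(H+|s|)$ on $\overline{\mathbb H}$. Locally uniformly on $\overline{\mathbb H}\setminus\{0\}$,*
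$$H^{-k}F_B(Hs)\to F_\infty(s)=\frac1s\int_0^1e^{-r/s}\,\frac{r^k}{k!}\,dr. \tag{21}$$
*Moreover, $\|F_B\|^2\sim H^{2k+1}\|F_\infty\|^2$, and $\|F_\infty\|^2=1/((2k+1)(k!)^2)$.*
2. *Suppose $\tau>0$ and $\rho_B=O(1)$. Then, for $s\in\overline{\mathbb H}$,*
$$|F_B(s)|\le\frac{H^{O(1)}e^{2\sqrt{H\tau}}}{1+|s|},\qquad\|F_B\|\ge H^{-O(1)}e^{2\sqrt{H\tau}} .$$

*Proof.* Enlarge the contour to a circle $|\zeta|=\rho$. We have $|1/B|\le1$ in the left half-plane, so the poles of $\phi$ contribute $O(1/(1+|s|))$. For $s\in\overline{\mathbb H}$ with $|s|\ne\rho$,
$$F_B(s)=\Phi(s)\mathbf 1_{|s|<\rho}+\frac{B(s)}{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{\Phi(\zeta)\,d\zeta}{B(\zeta)(s-\zeta)}+O\Big(\frac1{1+|s|}\Big). \tag{22}$$

Item 1: Take $\rho=H$ if $|s|\ge2H$, and $\rho=4H$ otherwise. The bound then follows from (20).

At the point $Hs$, take $\rho=H|s|/2$. The limit of $H^{-k}F_B(Hs)$ is
$$\frac{e^{-1/s}}{2\pi\mathrm i}\oint\frac{\zeta^ke^{1/\zeta}}{s-\zeta}\,d\zeta=e^{-1/s}\sum_{l>k}\frac{s^{k-l}}{l!}.$$
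By Taylor's formula with integral remainder, this equals $F_\infty(s)$. Plancherel's theorem in the variable $1/\xi$ gives $\|F_\infty\|^2=\int_0^1(r^k/k!)^2dr$. Dominated convergence gives the asymptotics of $\|F_B\|$.

Item 2: Put $\rho=\sqrt{H/\tau}$. Use (22) with radius $\rho$ if $|s|\ge\rho+1$, and with radius $\rho+2$ otherwise. On both circles, (20) gives $|\Phi/B|\le H^{O(1)}e^{2\sqrt{H\tau}}$. This proves the upper bound.

For $X\in(B\mathcal H^2)^\perp$, a residue calculation gives $\langle X,1-B\rangle=\lim_{s\to\infty}sX(s)$. In particular, $\|1-B\|^2=H$. Hence (22) gives
$$\sqrt H\,\|F_B\|\ge\Big|\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{\Phi}{B}\,d\zeta\Big|-O(1).$$
At $\zeta=\rho e^{\mathrm i\vartheta}$, the integrand is
$$\phi(\zeta)\exp\big(2\sqrt{H\tau}\cos\vartheta+r(\zeta)\big),\qquad r(\zeta)=-\log B(\zeta)-H/\zeta .$$
By (20), $r$ is uniformly bounded on $\rho/2\le|\zeta|\le2\rho$. Cauchy's estimate therefore bounds its derivative in $\vartheta$. Laplace's method at $\vartheta=0$ shows that the integral has exact order $\rho\,|\phi(\rho)|\,H^{-1/4}e^{2\sqrt{H\tau}}$. $\square$

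**Lemma 4.** *Let $S$ satisfy (14), and let $m\ge1$ and $H\ge2$. Suppose that on $\operatorname{Re}s>-\sigma$ there are analytic functions $F$, $\tilde Y$ and $X$ with*
$$\ell^T-FC=\tilde Y(sI-A)+X,\qquad|F|\lesssim\frac{mH}{H+|s|},\qquad|X|\lesssim m|S| .$$
*Then, for $t\le T$, the initial state and the process noise contribute $\lesssim m^2\log^2H$ to the mean square error of the filter $F$.*

*Proof.* This part of the error is $\varepsilon(t)x(0)+\int_0^t\varepsilon(t-r)\,d\omega(r)$, where $\varepsilon$ has Laplace transform $(\ell^T-FC)(sI-A)^{-1}$.

Put $r_0=\sigma/(16n+16)$. Choose $\sigma'\in[\sigma/4,\sigma/2]$ so that the line $\operatorname{Re}s=-\sigma'$ is at distance at least $2r_0$ from the spectrum of $A$. Let $\Gamma_+$ bound the union of the discs of radius $r_0$ around the eigenvalues to the right of this line. Define $\Gamma_-$ likewise for the eigenvalues to its left.

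On these three contours, Cramer's rule gives $|(sI-A)^{-1}|\lesssim1/(1+|s|)$, uniformly in the model. Moving the Bromwich line gives
$$\begin{aligned}2\pi\mathrm i\,\varepsilon(r)={}&\oint_{\Gamma_+}X(sI-A)^{-1}e^{sr}ds+\oint_{\Gamma_-}\ell^T(sI-A)^{-1}e^{sr}ds\\&-\int_{\operatorname{Re}s=-\sigma'}FC(sI-A)^{-1}e^{sr}ds .\end{aligned}$$
The term $\tilde Y$ has dropped out because it is analytic inside $\Gamma_+$.

Since $\Gamma_++\sigma\subset K_0$, (14) bounds the first integral by a multiple of $me^{-3\sigma r/4}$ for $r\le T$. The second is $\lesssim e^{-\sigma r/4}$, and the third is $\lesssim m(\log H)e^{-\sigma r/4}$. The claim follows because $X_0$ and $Q$ are bounded. $\square$
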